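\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
 \newtheorem{theorem}{Theorem}[section]
 \newtheorem{proposition}[theorem]{Proposition}
 \newtheorem{lemma}[theorem]{Lemma}
 \newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
 \newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
 \newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title[The longest cell]{The longest cell in an optimal transport partition of the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{optimal transport, partitions of the sphere, large deviations}
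\subjclass[2020]{49Q22, 60D05, 60F10, 35J96}

\begin{abstract}
Quadratic optimal transport from the uniform measure on $\S^d$ to $L$ independent uniform points cuts the sphere into $L$ cells of equal area. We show that the largest diameter of a cell, multiplied by $(L/\log L)^{1/d}$, converges to a constant, and we find the exact exponential rate in the tail of the diameter of one cell. Both are given by a convex variational problem, which we solve for $d=2$. On $\S^2$ the largest diameter is asymptotic to $\sqrt{8\log L/L}$, and the part of the sample which produces it has an explicit limit shape.
\end{abstract}
\maketitle

\section{Introduction}
In this paper we determine, to leading order, the length of the longest cell in the equal area partition of the sphere obtained by optimal transport to a random sample. On the two-dimensional sphere we also describe the sample near the point to which this cell is sent.

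Recall that $\S^d$ can be divided into $L$ sets of equal area and diameter $O(L^{-1/d})$. This is proved by Feige and Schechtman \cite{FS} and by Leopardi \cite{Leo}, and extended to metric measure spaces in \cite{GL,Voi}. Kitagawa and Takatsu \cite{KT} proposed using the cells of an optimal transport problem, which can be computed efficiently, and bounded their expected maximal diameter when the $L$ target points are sampled uniformly. For the quadratic cost on $\S^2$ their bound is $O(L^{-1/8})$, and they suggest that the power can be improved. They estimate the diameter of a cell by twice the largest distance travelled. This loses information, since in the square, for instance, some point has to travel a distance of order $(\log L)^{3/4}/\sqrt L$ by the theorem of Leighton and Shor \cite{LS}.

In flat space, the cells of optimal transport to a Poisson process were studied by Huesmann and Sturm \cite{HS}. The closest results to ours come from the large-scale regularity theory of Goldman, Huesmann, and Otto \cite[Theorem 1.2]{GHO}, which bounds the displacement up to a local shift, and therefore bounds diameters up to unspecified constants. Goldman, Koch, and Trevisan \cite{GKT} have recently treated costs with exponent $p\ge2$ on tori of dimension at least three. For other equal volume allocations, the power appearing in the exponent of the tail has been found by Chatterjee, Peled, Peres, and Romik \cite{CPPR} and by Mark\'o and Tim\'ar \cite{MT}. Exact constants are known for the radii of Voronoi cells \cite{CC,CDE}, where a cell is determined by its neighbors. An optimal transport cell depends on the entire sample, and we know of no earlier result giving an exact constant for its diameter.

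We now fix notation. Throughout, $d\geq2$. We write $\dist$ for the Riemannian distance on $\S^d$, $\diam$ for the corresponding diameter, $|\S^d|$ for the volume of the sphere, and $\sigma$ for the uniform probability measure. In $\R^d$, $|E|$ is the Lebesgue measure of $E$ and $B_r$ is the ball of radius $r$ about the origin. The cost is either of the two quadratic costs considered in \cite{KT},
\[
c(x,y)=\tfrac12\dist(x,y)^2\qquad\text{or}\qquad c(x,y)=\tfrac12|x-y|^2,
\]
the second being computed in $\R^{d+1}$. For a set $\vec\omega=\{\omega_l\}_{l=1}^L$ of distinct points, let $\nu_{\vec\omega}:=L^{-1}\sum_l\delta_{\omega_l}$. By Kantorovich duality there are numbers $\lambda_l$, unique up to a common additive constant, such that the \emph{cells}
\[
D_l:=\{x\in\S^d\mid c(x,\omega_l)+\lambda_l=\phi(x)\},\qquad \phi(x):=\min_k\,(c(x,\omega_k)+\lambda_k),
\]
all have measure $1/L$. They overlap in null sets, and sending $D_l$ to $\omega_l$ is the optimal way to transport $\sigma$ to $\nu_{\vec\omega}$.

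The constant in our results is defined as follows. For a convex function $u$, the expression $\det D^2u$ refers to the pointwise Hessian, which exists almost everywhere.

\begin{definition}\label{def: kappa}
For $t>0$, let $\mathcal A(t)$ be the set of convex functions $u\colon\R^d\to\R$ which are affine on some segment of length $t$, and for which $u-|x|^2/2$ is affine outside a compact set. Define
\[
F(u):=-\int_{\R^d}\log\det D^2u\,dx,\qquad \kappa_d:=\inf_{u\in\mathcal A(1)}F(u).
\]
\end{definition}

By scaling, $\inf_{\mathcal A(t)}F=\kappa_dt^d$. In the statements below the points $\omega_l=X_l$ are i.i.d.\ with law $\sigma$, and $L\to\infty$.

\begin{theorem}\label{thm: main}
We have $0<\kappa_d<\infty$, and the following hold for both costs.
\begin{enumerate}
\item[(i)] If $r=r_L$ satisfies $Lr^d\to\infty$ and $Lr^d=L^{o(1)}$, then
\[
\P(\diam D_1\geq r)=\exp\left(-(\kappa_d+o(1))\frac{Lr^d}{|\S^d|}\right).
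\]
\item[(ii)] In $L^q(\P)$ for every $1\le q<\infty$,
\[
\left(\frac{L}{\log L}\right)^{\frac1d}\max_{1\leq l\leq L}\diam D_l\longrightarrow\left(\frac{|\S^d|}{\kappa_d}\right)^{\frac1d}.
\]
\end{enumerate}
\end{theorem}

Our second result solves the variational problem in the plane.

\begin{theorem}\label{thm: plane}
It holds that $\kappa_2=\pi/2$.
\end{theorem}

Since $|\S^2|=4\pi$, the two theorems give:

\begin{corollary}\label{cor: sphere}
On $\S^2$, with $r$ as in Theorem~\ref{thm: main}\,(i),
\[
\E\left(\max_{1\leq l\leq L}\diam D_l\right)\sim\sqrt{\frac{8\log L}{L}},\qquad
\P(\diam D_1\geq r)=e^{-(1+o(1))Lr^2/8}.
\]
\end{corollary}

To look at the sample near a point $z\in\S^d$, let $\Psi_z\colon B_1\to\S^d$ be an azimuthal equal area chart centered at $z$. It is smooth and volume preserving, its differential at $0$ is an isometry, and it is unique up to an orthogonal map of $\R^d$. Given a length $\ell>0$, set
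\begin{equation}\label{eq: rescaled}
N:=\frac{L\ell^d}{|\S^d|},\qquad
\nu_{z,\ell}:=\frac1N\sum_{l\,:\,\omega_l\in\Psi_z(B_1)}\delta_{\Psi_z^{-1}(\omega_l)/\ell}.
\end{equation}
After this rescaling each cell contained in the chart has Lebesgue measure $1/N$.

\begin{theorem}\label{thm: shape}
Let $d=2$ and $\ell=\sqrt{2\log L/L}$. Let $z$ be a sample point whose cell has maximal diameter, and rotate $\Psi_z$ so that two points realizing this diameter differ by a multiple of $e_1$. Then $\nu_{z,\ell}$ converges vaguely, in probability, to the measure with density
\[
\rho_0(y):=\left(1+\frac{y_2^2}{|y|^4}\right)\max\left\{1-\frac{y_1^2}{|y|^4},\,0\right\}.
\]
\end{theorem}

\begin{remark}
The density $\rho_0$ vanishes on the two discs of radius $1/2$ centered at $\pm e_1/2$, and it is unbounded in the gap between them. A long cell therefore comes from two tangent holes with a thin cluster squeezed between them. By comparison, a planar Voronoi cell contains two points at distance $t$ when the two discs about these points passing through the nucleus are empty. The least possible area of their union is $\pi t^2/2$, which equals $\kappa_2t^2$, although the configurations are quite different. We have no conceptual explanation for this coincidence.
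\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm: main} applies equally to the sets $D_l\setminus\bigcup_{k\neq l}D_k$, so the assignment of common boundaries is irrelevant. We do not treat the exponents $p\neq2$ allowed in \cite{KT}, and we do not know the value of $\kappa_d$ for $d\geq3$.
\end{remark}

\begin{remark}
The proof follows the pattern of the Erd\H os--R\'enyi law \cite{ER}: a local configuration appears somewhere on the sphere when its entropy cost is less than $\log L$. In Section~\ref{sec: blowup} we show that distant points only translate the local picture. This uses the perturbation method of Caffarelli \cite{Caf}, which was applied to general costs in \cite{DF}, run down to a finite scale as in \cite{GHO}. In Section~\ref{sec: entropy} we identify the entropy cost with $F$ and minimize it in the plane. A flat segment in the limit does not by itself force a long cell, since it could be shared by many short cells. Section~\ref{sec: long} shows that a single long cell can be forced at negligible extra cost. Section~\ref{sec: random} combines these steps.
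\end{remark}

\section{Blow-up of partitions on the sphere}\label{sec: blowup}

This section is deterministic, and constants $C$ depend only on $d$. We begin with a standard fact about the Monge--Amp\`ere equation.

\begin{theorem}[{see \cite[Chapters 2 and 3]{Fig}}]\label{thm: MA}
Let $P$ be a quadratic polynomial with $\frac12I\leq D^2P\leq2I$ and $\det D^2P=1$. Let $g\in C(\partial B_1)$ satisfy $|g-P|\leq\delta$, with $\delta$ smaller than a dimensional constant. Then there is a convex $V\in C(\overline B_1)$ such that $V=g$ on $\partial B_1$ and $|\partial V(S)|=|S|$ for all Borel sets $S\subset B_1$. Moreover,
\[
|V-P|\leq\delta\ \text{ in }B_1,\qquad \|V-P\|_{C^3(B_{1/2})}\leq C\delta .
\]
\end{theorem}

The first bound is the comparison principle. It implies that the sections of $V$ of a small fixed height centered in $B_{3/4}$ are comparable to balls and compactly contained in $B_1$, so the interior estimates of Pogorelov and Calabi apply. The second bound is then the Schauder estimate for the linear equation satisfied by $V-P$.

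\begin{definition}
For $0<s<1$, we say $\vec\omega$ is \emph{$s$-regular at $z\in\S^d$} if
\[
|\nu_{\vec\omega}(B)-\sigma(B)|\leq(s/t)^{1/2}\sigma(B)
\]
for every closed geodesic ball $B$ of radius $t\in[s,1]$ whose center is within distance $t^3/s^2$ of $z$.
\end{definition}

Until Corollary~\ref{cor: blowup}, assume that $\vec\omega$ is $s$-regular at $z$ with $s$ sufficiently small, and set
\[
\tau:=s^{\frac1{12(d+2)}},\qquad \Gamma:=\bigcup_{l=1}^LD_l\times\{\omega_l\}.
\]
We need a crude bound on the displacement. It is a case of the estimate of Jylh\"a and Rajala \cite{JR} used in \cite{KT}, and we include the argument so as to cover every point of the closed cells.

\begin{lemma}\label{lem: displacement}
Every $(x,y)\in\Gamma$ satisfies $\dist(x,y)\leq C\tau^3$.
\end{lemma}

\begin{proof}
Spreading each atom of $\nu_{\vec\omega}$ uniformly over a ball of radius $\sqrt s$ gives a measure whose density is everywhere within $s^{1/4}$ of $1$. Hence the optimal cost is at most $Cs^{1/4}$.

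Let $\delta:=\dist(x,y)>0$, and consider the balls of radius $\delta/100$ about the two points trisecting a minimal geodesic from $x$ to $y$. Suppose that they contain, in this order, points $x_1,x_2$ with $(x_i,y_i)\in\Gamma$ and $\dist(x_i,y_i)\leq\delta/100$. Cyclical monotonicity then gives
\[
\frac{2}{\pi^2}\delta^2\leq c(x,y)\leq c(x,y_1)+c(x_1,y_2)+c(x_2,y)\leq\frac32\left(\frac13+\frac3{100}\right)^2\delta^2,
\]
which is false. So every point of one of the balls moves by more than $\delta/100$, and $\delta^{d+2}\leq Cs^{1/4}$.
\end{proof}

Fix $(x_0,y_0)\in\Gamma$ with $\dist(y_0,z)\leq s$, and identify points near $z$ with their coordinates in the chart $\Psi_z$. For $|x|\leq\tau$ define
\[
U(x):=\phi(x_0)-\phi(x_0+x)+c(x_0+x,y_0)-c(x_0,y_0),
\]
and let $G:=\{(x-x_0,y-y_0)\mid(x,y)\in\Gamma,\ |x-x_0|\leq\tau\}$. Then $U\geq0$, and $\{U=0\}$ is the cell of $y_0$ translated by $-x_0$. On the relevant region $D_x^2c=I+O(\tau)$ and $D_xD_yc=-I+O(\tau)$. The definition of $\phi$ therefore gives
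\begin{align}
U(x')&\geq U(x)+y\cdot(x'-x)-C\tau|y||x'-x|,\label{eq: subgradient}\\
(x'-x)\cdot(y'-y)&\geq-C\tau|x'-x||y'-y|\label{eq: monotone}
\end{align}
for all $(x,y),(x',y')\in G$.

Suppose for the moment that $r_*\le\tau/2$ and $\sup_{B_r}|U-|x|^2/2|\leq r^2/4$ for all $r\in[r_*,\tau]$. Taking $x'=0$, and then $x'=x+\max\{r_*,|x|\}\,y/|y|$, in \eqref{eq: subgradient}, we find for $(x,y)\in G$ that
\begin{equation}\label{eq: proper}
|x|\leq\max\{r_*,8|y|\},\qquad\text{and}\qquad |y|\leq6\max\{r_*,|x|\}\ \text{ if }|x|\leq\tau/2.
\end{equation}

\begin{proposition}\label{prop: quadratic}
There are $C_0\geq1$ and $s_0,\gamma\in(0,1)$, depending only on $d$, such that if $s\leq s_0$ then
\begin{equation}\label{eq: quadratic}
\sup_{B_r}\left|U-\frac{|x|^2}2\right|\leq C\left(\Big(\frac sr\Big)^\gamma+s^\gamma\right)r^2\leq\frac{r^2}4\qquad\text{for }C_0s\leq r\leq\tau.
\end{equation}
In particular, the cell of $y_0$ has diameter at most $4C_0s$.
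\end{proposition}

\begin{proof}
By Lemma~\ref{lem: displacement}, $\phi$ is $C\tau^3$-Lipschitz and $|\nabla_xc(x_0,y_0)|\leq C\tau^3$. Hence
\[
\left|U(x)-|x|^2/2\right|\leq C\tau^3|x|+C\tau|x|^2,
\]
which settles the range $r\geq\tau^2$. For a dimensional constant $\theta\in(0,1/2)$ to be chosen, let
\[
r_k:=\theta^k\tau^2,\quad \eps_k:=C\big((s/r_k)^{1/4}+\tau\big),\quad \delta_0:=C\tau,\quad\delta_{k+1}:=\tfrac12\delta_k+C\theta^{-2}\eps_k^{1/3}.
\]
As long as $r_k\geq C_0s$, we will construct quadratic polynomials $P_k$, starting from $P_0=|x|^2/2$, with
\begin{equation}\label{eq: induction}
\det D^2P_k=1,\qquad\sup_{B_{r_k}}|U-P_k|\leq\delta_kr_k^2,\qquad|D^2P_k-I|\leq C\sum_{j<k}\delta_j.
\end{equation}
Note that
\[
\sum_{j\leq k}\delta_j\leq C_\theta\big((s/r_k)^{1/12}+\tau^{1/3}\log(1/s)\big),
\]
which is as small as we wish if $C_0$ is large and $s_0$ is small. Since $U\geq0=U(0)$, \eqref{eq: induction} forces $|P_k(0)|\leq\delta_kr_k^2$ and $|\nabla P_k(0)|\leq C\delta_k^{1/2}r_k$. Thus \eqref{eq: induction} for all indices up to $k$ implies \eqref{eq: quadratic} for $r\geq\max\{r_{k+1},C_0s\}$, with a suitable $\gamma$. It remains to carry out the inductive step.

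Assume \eqref{eq: induction} up to $k$, so that \eqref{eq: proper} holds with $r_*=r_k$. Divide all lengths by $r_k$ and the functions $U,P_k$ by $r_k^2$, and write $\eps=\eps_k$. By \eqref{eq: proper}, a dimensional bound on one entry of a pair in $G$ gives such a bound on the other. In particular $U$ is $C$-Lipschitz on $\overline B_1$, by \eqref{eq: subgradient}.

Write $E^\eps$ for the closed $\eps$-neighborhood of $E$. For compact sets $S,Y$ in a ball of dimensional radius we claim
\begin{equation}\label{eq: mass}
(1-\eps)|S|\leq|G(S)^\eps|,\qquad(1-\eps)|Y|\leq|G^{-1}(Y^\eps)|.
\end{equation}
To see this, return to the sphere and let $t=\sqrt{sr_k}$. The regularity hypothesis applies to all balls of radius $t$ centered within $r_k\sqrt{r_k/s}$ of $z$. Integrating it over the centers, we obtain for compact sets $Y$ within $Cr_k$ of $z$
\[
\nu_{\vec\omega}(Y)\leq\big(1+(s/r_k)^{1/4}\big)\sigma(Y^t),\qquad\big(1-(s/r_k)^{1/4}\big)\sigma(Y)\leq\nu_{\vec\omega}(Y^t).
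\]
As $\sigma(S)\leq\nu_{\vec\omega}(\Gamma(S))$ and $\nu_{\vec\omega}(Y)=\sigma(\Gamma^{-1}(Y))$, this gives \eqref{eq: mass}.

Let $V$ be given by Theorem~\ref{thm: MA} with $g=U$ and $P=P_k$. We claim that
\begin{equation}\label{eq: comparison}
|U-V|\leq C\eps^{1/3}\quad\text{in }B_1.
\end{equation}
First let $W:=(1-\sqrt\eps)V$ and $S_t:=\{x\in\overline B_1\mid U-W\geq t\}$. There is $t_0\leq C\sqrt\eps$ such that $S_t$ misses $\partial B_1$ for $t>t_0$. Suppose $t>t_0+C\eps$ and $S_t\neq\emptyset$. If $y\in G(S_t)^\eps$, then by \eqref{eq: subgradient} there is $x\in S_t$ with
\[
U(x')\geq U(x)+y\cdot(x'-x)-C\eps\qquad\text{for all }x'\in\overline B_1.
\]
Let $x'$ minimize $W(x')-y\cdot x'$ over $\overline B_1$. Then $W(x')\leq W(x)+y\cdot(x'-x)$, so $x'\in S_{t-C\eps}$. In particular $x'$ is an interior point and $y\in\partial W(x')$. Hence $|G(S_t)^\eps|\leq(1-\sqrt\eps)^d|S_{t-C\eps}|$, and \eqref{eq: mass} yields
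\begin{equation}\label{eq: growth}
|S_{t-C\eps}|\geq\max\left\{\eps^d/C,\ (1+\sqrt\eps)|S_t|\right\}.
\end{equation}
This can be iterated at most $C\eps^{-1/2}\log(1/\eps)$ times before the measure exceeds $|B_1|$. Therefore $U-W\leq C\sqrt\eps\log(1/\eps)$, which is one half of \eqref{eq: comparison}.

For the other half let $W:=(1+\sqrt\eps)V$ and $S_t:=\{x\in\overline B_1\mid W-U\geq t\}$, take $t_0$ and $t$ as before, and put $Y:=\partial W(S_t)$. Let $x\in S_t$ and $y\in\partial W(x)$. If the ray from $x$ in the direction of $y$ meets $\partial B_1$ at $\hat x$, then
\[
|y||\hat x-x|\leq W(\hat x)-W(x)\leq U(\hat x)-U(x),
\]
so $|y|\leq C$. Now let $(x',y')\in G$ with $|y'-y|\leq2\eps$. Then $|x'|\leq C$, and by \eqref{eq: subgradient} the inequality
\[
U(x'')\leq U(x)+y\cdot(x''-x)+C\eps
\]
holds for $x''=x'$. It then holds for all $x''$ in the segment $[x,x']$, because \eqref{eq: subgradient} at $x''$ shows that $U$ is convex on this segment up to an error $C\tau$. Consequently $[x,x']\cap\overline B_1\subset S_{t-C\eps}$. The segment thus never reaches $\partial B_1$, and $x'\in S_{t-C\eps}$. We have shown $G^{-1}(Y^{2\eps})\subset S_{t-C\eps}$. Applying \eqref{eq: mass} to $Y^\eps$ and using $|Y|=(1+\sqrt\eps)^d|S_t|$, we obtain \eqref{eq: growth} again. This proves \eqref{eq: comparison}.

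Finally let $P_{k+1}$ be the second order Taylor polynomial of $V$ at $0$. Then $\det D^2P_{k+1}=1$, $|D^2P_{k+1}-D^2P_k|\leq C\delta_k$, and $|U-P_{k+1}|\leq C\delta_k\theta^3+C\eps^{1/3}$ on $B_\theta$. Choosing $\theta$ with $C\theta\leq1/2$ closes the induction. The diameter bound follows since $U(x)>0$ for $|x|\geq C_0s$.
\end{proof}

We call a convex function $u$ on $\R^d$ \emph{asymptotically quadratic} if $u(x)=|x|^2/2+O(|x|^{2-\gamma})$ at infinity, for some $\gamma\in(0,1)$. We write $\nu_u:=(\nabla u)_\sharp dx$ for the push-forward of Lebesgue measure.

\begin{corollary}\label{cor: blowup}
Fix $K\geq1$ and let $\ell_k\to0$. For each $k$ take a configuration which is $K\ell_k$-regular at a point $z_k$, and a pair $(x_0,y_0)\in\Gamma$ with $\dist(y_0,z_k)=o(\ell_k)$. Let $U_k,G_k$ be the corresponding $U,G$. Then along a subsequence:
\begin{enumerate}
\item[(i)] $\ell_k^{-2}U_k(\ell_k\,\cdot)$ converges locally uniformly to an asymptotically quadratic convex function $u$ with $u\geq0=u(0)$;
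\item[(ii)] if $(x^k,y^k)\in\ell_k^{-1}G_k$ and one of the two sequences is bounded, then so is the other, and each limit point $(x,y)$ satisfies $y\in\partial u(x)$;
\item[(iii)] $\nu_{z_k,\ell_k}\to\nu_u$ vaguely.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq: proper} with $r_*=C_0K\ell_k$ and \eqref{eq: subgradient}, the rescaled functions are locally uniformly Lipschitz. We extract a limit $u$, and pass to the limit in \eqref{eq: subgradient} and \eqref{eq: quadratic}. This gives (i) and (ii), where $u$ is convex because it has a supporting plane at every point. By (ii), the rescaled optimal maps $T_k$, whose graphs lie in $\ell_k^{-1}G_k$, converge to $\nabla u$ almost everywhere, and for $f\in C_c(\R^d)$ the functions $f\circ T_k$ are supported in a fixed ball. Hence $(T_k)_\sharp dx\to\nu_u$. On bounded sets $(T_k)_\sharp dx$ is the translate of $\nu_{z_k,\ell_k}$ by $-y_0/\ell_k=o(1)$, so (iii) follows.
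\end{proof}

\section{Entropy of convex functions with a flat segment}\label{sec: entropy}

We will use the following change of variables formula.

\begin{theorem}[{\cite[Theorem 4.4]{McC}, \cite[Lemma 5.5.3]{AGS}}]\label{thm: jacobian}
Let $u\colon\R^d\to\R$ be convex with superlinear growth. Then $\nu_u$ is absolutely continuous if and only if $\det D^2u>0$ a.e., and in that case its density $\rho$ satisfies $\rho(\nabla u)\det D^2u=1$ a.e.
\end{theorem}

Let $h(\rho):=\rho\log\rho-\rho+1$. For a Radon measure $\nu$ on $\R^d$ put $H(\nu):=\int h(\rho)\,dy$ if $\nu=\rho\,dy$, and $H(\nu):=\infty$ if $\nu$ is not absolutely continuous. For a convex function $u$ define the measure
\[
\mu_u:=\Delta u-(d+\log\det D^2u)\,dx,
\]
where $\Delta u$ is the distributional Laplacian. Its singular part is that of $\Delta u$, and its density is $\Phi(D^2u)$, where
\[
\Phi(A):=\tr A-d-\log\det A\in[0,\infty]
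\]
is convex and vanishes only at $A=I$. Thus $\mu_u\geq0$, and $\mu_u$ depends convexly on $u$. If $u\in\mathcal A(t)$ then $\int(\Delta u-d)=0$, so $F(u)=\mu_u(\R^d)$. If in addition $F(u)<\infty$, then the density $\rho$ of $\nu_u$ equals $1$ outside a compact set and $\int(\rho-1)=0$, so Theorem~\ref{thm: jacobian} gives
\begin{equation}\label{eq: F=H}
F(u)=H(\nu_u).
\end{equation}

Our basic example is the convex function
\[
u_0(x):=\frac18\big(|x-e_1|+|x+e_1|\big)^2-\frac12,
\]
which vanishes on $[-e_1,e_1]$. If $n_\pm$ are the unit vectors along $x\pm e_1$, then
\[
4D^2u_0\geq2I-n_+\otimes n_+-n_-\otimes n_-\geq(1-|n_+\cdot n_-|)I.
\]
On bounded sets the last factor is at least a constant times the squared distance to the $x_1$-axis, so $\mu_{u_0}$ is locally finite. Moreover
\[
w_0:=u_0-\frac{|x|^2}2=-\frac{x_1^2}{1+|x|^2+|x-e_1||x+e_1|}
\]
satisfies $|D^jw_0|=O(|x|^{-j})$ at infinity. Fix a smooth function $0\leq\chi\leq1$ which equals $1$ on $B_2$ and is supported in $B_3$. For large $R$ the function $u_{0,R}:=|x|^2/2+\chi(x/R)w_0$ belongs to $\mathcal A(2)$, and
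\begin{equation}\label{eq: example}
2^d\kappa_d\leq F(u_{0,R})=\mu_{u_0}(B_R)+O(R^{d-4})<\infty .
\end{equation}

The limits in Corollary~\ref{cor: blowup} need not be compact perturbations of $|x|^2/2$. The next result shows that this does not lower the cost of a flat segment.

\begin{proposition}\label{prop: localization}
Let $u$ be asymptotically quadratic and affine on a segment of length $t$, and suppose $H(\nu_u)<\infty$. Then
\[
\kappa_dt^d\leq\mu_u(\R^d)\leq H(\nu_u).
\]
\end{proposition}

\begin{proof}
Constants in this proof may depend on $u$. Write $w:=u-|x|^2/2$, $\nu_u=\rho\,dy$, $H:=H(\nu_u)$ and $g:=\log\rho(\nabla u)$, so that $\mu:=\mu_u=\Delta w+g\,dx$. Convexity of $u$ and the growth of $w$ give
\begin{equation}\label{eq: gradient}
|\nabla w(x)|\leq C(1+|x|)^{1-\gamma/2}.
\end{equation}
Let $\Theta$ be the convex function with $\Theta(a)=a^2$ on $[0,1]$ and $\Theta(a)=2a-1$ on $[1,\infty)$. We have the elementary inequalities
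\[
\rho\,\Theta(|\log\rho|)+\Theta(|\rho-1|)\leq Ch(\rho),\qquad\Theta(|A-I|)\leq C\Phi(A).
\]
In particular $\Theta(|g|)$ is integrable, and $\mu$ is locally finite.

For large $R$, let $m_R$ be the mean of $\nabla w$ over $B_{4R}$, and set
\[
p:=\nabla w-m_R,\qquad e(R):=R^{-2}\int_{B_{4R}}|p|^2dx.
\]
Since $x+p=\nabla u-m_R$, every $\zeta\in C_c^\infty(\R^d)$ satisfies
\begin{equation}\label{eq: weak}
\int\zeta(y-m_R)(\rho(y)-1)\,dy=\int\big(\zeta(x+p)-\zeta(x)\big)\,dx.
\end{equation}
It follows that
\begin{multline*}
\int\zeta\,d\mu-\int\zeta(y-m_R)h(\rho)\,dy\\
=\int\big(\zeta(x+p)-\zeta(x)-\nabla\zeta(x)\cdot p\big)\,dx-\int\big(\zeta(x+p)-\zeta(x)\big)g\,dx.
\end{multline*}
Take $\zeta=\chi(\cdot/R)$. By \eqref{eq: gradient}, the integrands on the right vanish outside $B_{4R}\setminus B_R$, and $|p|\leq R$ on this annulus. Using $ab\leq C(a^2+\Theta(b))$ for $0\leq a\leq1$ and $b\ge0$, we get
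\begin{equation}\label{eq: caccioppoli}
\mu(B_R)\leq H+Ce(R)+o(1)\qquad\text{as }R\to\infty .
\end{equation}

We next remove the term $e(R)$. Put $M(R):=1+\mu(B_R)$ and $\alpha:=d-\gamma/2$. By \eqref{eq: gradient} and \eqref{eq: caccioppoli}, $M(R)=o(R^\alpha)$. Hence there are $R_k\to\infty$ with $M(TR_k)\leq2T^\alpha M(R_k)$ for all $T\geq1$. Define
\[
\eps_k:=\big(M(R_k)R_k^{-d}\big)^{1/2}\to0,\qquad q_k(x):=\frac{\nabla w(R_kx)-m_{R_k}}{\eps_kR_k}.
\]
For $v\in\R^d\setminus\{0\}$, Jensen's inequality along segments gives
\[
\int_{B_r}\Theta\left(\frac{|\nabla w(x+v)-\nabla w(x)|}{|v|}\right)dx\leq C\mu(B_{2r+2|v|}).
\]
Here one first mollifies $u$ by a kernel $\eta$, and uses $\mu_{u*\eta}\leq\mu*\eta$. Combining this with $a^2\leq(1+a)\Theta(a)$ and \eqref{eq: gradient}, we find for fixed $T\geq4$, uniformly in $|v|\leq2T$,
\[
\int_{B_T}|q_k(x+v)-q_k(x)|^2dx\leq CT^\alpha\big(|v|^2+o(1)|v|\big)\qquad\text{as }k\to\infty .
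\]
Since $q_k$ has mean zero on $B_4$, the sequence is bounded in $L^2(B_T)$, and by the Kolmogorov--Riesz theorem a subsequence converges in $L^2_{\rm loc}$. The limit $q$ is a gradient field with $\int_{B_T}|Dq|^2\leq CT^\alpha$.

Now take $\zeta=f(\cdot/R_k)$ in \eqref{eq: weak}, for any $f\in C_c^\infty(\R^d)$, and divide by $\eps_kR_k^d\geq R_k^{d/2}$. The right side tends to $\int\nabla f\cdot q$. The left side tends to $0$, because $\rho-1$ is the sum of an integrable function and a function of arbitrarily small $L^2$ norm. So $q$ is divergence free, hence harmonic. As $\alpha<d$ it is constant, and as its mean on $B_4$ is zero it vanishes. Therefore $e(R_k)=M(R_k)\int_{B_4}|q_k|^2=o(M(R_k))$, and \eqref{eq: caccioppoli} shows that
\[
\mu(\R^d)\leq H,\qquad e(R_k)\to0 .
\]

It remains to cut off $w$ without losing convexity. By \eqref{eq: example}, after a similarity and the subtraction of an affine function, there is $u_1=|x|^2/2+w_1\in\mathcal A(t)$ which is affine on the same segment as $u$, with $F(u_1)<\infty$ and $w_1$ compactly supported. Let $R=R_k$ and $\zeta=\chi(\cdot/R)$, and let $w_R$ be the function with gradient $p$ and mean zero on $B_{4R}$. For fixed $\eps\in(0,1)$ set
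\[
\tilde u:=|x|^2/2+(1-\eps)\zeta w_R+\eps w_1.
\]
On $B_{2R}$ this is $(1-\eps)u+\eps u_1$ plus an affine function. Outside $B_R$, with $a:=(1-\eps)\zeta\leq1-\eps$, we have in the sense of distributions
\[
D^2\tilde u=aD^2u+(1-a)(I+E),\qquad|E|\leq\frac C\eps\left(\frac{|p|}R+\frac{|w_R|}{R^2}\right)\mathbf 1_{B_{3R}}.
\]
As $k\to\infty$, $E\to0$ uniformly by \eqref{eq: gradient}, and $\int|E|^2\leq C\eps^{-2}e(R_k)\to0$ by the Poincar\'e inequality. Thus $\tilde u\in\mathcal A(t)$ for large $k$, and by convexity of $\Phi$,
\[
\kappa_dt^d\leq F(\tilde u)\leq\mu(\R^d)+\eps F(u_1)+C\int|E|^2dx.
\]
Letting $k\to\infty$ and then $\eps\to0$ finishes the proof.
\end{proof}

In the plane we can compute the minimum, together with the case of equality.

\begin{proposition}\label{prop: plane}
Let $d=2$, and let $u$ be asymptotically quadratic and affine on $[-e_1,e_1]$. Then $\mu_u(\R^2)\geq2\pi$, with equality if and only if $u-u_0$ is affine. Moreover $\nu_{u_0}=\rho_0\,dy$.
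\end{proposition}

\begin{proof}
On $\Omega:=\R^2\setminus[-e_1,e_1]$ we use elliptic coordinates
\[
x=(a\cos\eta,\,b\sin\eta),\qquad a=\cosh\xi,\quad b=\sinh\xi,\quad\xi>0,\quad \eta\in\R/2\pi\mathbb Z.
\]
The Euclidean metric is $J(d\xi^2+d\eta^2)$ with $J=b^2+\sin^2\eta=a^2-\cos^2\eta$. In the associated orthonormal frame, the Hessian of a function $v$ has entries given by
\begin{align*}
J(D^2v)_{11}&=v_{\xi\xi}-J^{-1}(ab\,v_\xi-\sin\eta\cos\eta\,v_\eta),\\
J(D^2v)_{12}&=v_{\xi\eta}-J^{-1}(\sin\eta\cos\eta\,v_\xi+ab\,v_\eta),\\
J(D^2v)_{22}&=v_{\eta\eta}+J^{-1}(ab\,v_\xi-\sin\eta\cos\eta\,v_\eta).
\end{align*}
Put $\alpha:=a^{-1}\cos\eta$ and $\beta:=b^{-1}\sin\eta$, so that $1-\alpha^2=J/a^2$ and $1+\beta^2=J/b^2$. Since $u_0=b^2/2$, these formulas give
\[
\Sigma:=(D^2u_0)^{-1}=\begin{pmatrix}1&\alpha\beta\\ \alpha\beta&1+\beta^2-\alpha^2\end{pmatrix},\qquad
\det\Sigma=(1+\beta^2)(1-\alpha^2)=\frac{J^2}{a^2b^2}.
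\]
In Cartesian components $\nabla u_0=(\alpha,\beta)/(\alpha^2+\beta^2)$, and $(\alpha,\beta)$ ranges over $\{|\alpha|<1\}\setminus\{0\}$. This proves $\nu_{u_0}=\rho_0\,dy$.

We need two integrals. With $q:=e^{-2\xi}$ we have
\[
J=\frac{q+q^{-1}}4-\frac{\cos2\eta}2,\qquad\frac J{ab}=\frac{|1-qe^{2i\eta}|^2}{1-q^2}.
\]
Expanding $\log|1-qe^{2i\eta}|^2=-2\sum_{k\ge1}k^{-1}q^k\cos2k\eta$ and integrating first in $\eta$, we obtain
\begin{equation}\label{eq: logdet}
\begin{split}
\int_0^\infty\!\!\int_0^{2\pi}J\log\det\Sigma\,d\eta\,d\xi
&=\pi\int_0^1\left(1-\frac{1+q^{-2}}2\log(1-q^2)\right)dq\\
&=\pi\left(1+\sum_{k\geq1}\frac2{4k^2-1}\right)=2\pi.
\end{split}
\end{equation}
Next let $\lambda:=a^{-2}+b^{-2}=-\partial_\xi(1/ab)$, and write $A:B=\tr(AB)$. Using
\[
a^2\sin^2\eta-b^2\cos^2\eta-2\sin^2\eta\cos^2\eta=-J\cos2\eta,\qquad 2+\beta^2-\alpha^2=\lambda J,
\]
we calculate
\[
J\,(\Sigma-I):D^2v=\frac{\sin2\eta}{ab}v_{\xi\eta}+(\beta^2-\alpha^2)v_{\eta\eta}-\frac{\cos2\eta}{ab}v_\xi-\frac\lambda2\sin2\eta\,v_\eta.
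\]
As $\beta^2-\alpha^2+\frac\lambda2\cos2\eta$ does not depend on $\eta$, integration by parts in $\eta$ shows that the integral of the right side over $[0,2\pi]$ is $-3n_v'(\xi)$, where
\[
n_v(\xi):=\frac1{ab}\int_0^{2\pi}v\cos2\eta\,d\eta .
\]
Hence
\begin{equation}\label{eq: calibration}
\int_{\{\xi_1<\xi<\xi_2\}}(I-\Sigma):D^2v=3n_v(\xi_2)-3n_v(\xi_1).
\end{equation}
By mollification this holds for $v=u$, with the distributional Hessian, provided $\xi_1,\xi_2$ avoid a countable set.

We may assume $u=0$ on $[-e_1,e_1]$. Since $u=b^2/2+o(b^2)$ at infinity, $n_u(\xi)\to0$ as $\xi\to\infty$. The subdifferential of $u$ is the same at all interior points of the segment, so the one-sided derivatives $m_\pm$ of $u$ in the directions $\pm e_2$ are constant there, and $m_++m_-\geq0$. As $a=1+O(b^2)$, dominated convergence gives
\[
\lim_{\xi\to0}n_u(\xi)=(m_++m_-)\int_0^\pi\sin\eta\cos2\eta\,d\eta=-\frac23(m_++m_-)\leq0.
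\]
Write the distributional Hessian as $D^2u=A\,dx+D^2_su$, with singular part $D_s^2u\geq0$. On $\Omega$ we have
\[
\mu_u=\log\det\Sigma\,dx+(I-\Sigma):D^2u+\mu',\qquad
\mu':=\Phi(\Sigma^{1/2}A\Sigma^{1/2})\,dx+\Sigma:D_s^2u\geq0 .
\]
By \eqref{eq: logdet} and \eqref{eq: calibration},
\[
\mu_u(\Omega)=2\pi+2(m_++m_-)+\mu'(\Omega)\geq2\pi .
\]
If $\mu_u(\R^2)=2\pi$ then $\mu'=0$, so $D^2u=D^2u_0$ on the connected set $\Omega$, and $u-u_0$ is affine. Conversely, for $u=u_0$ we have $\mu'=0$ and $m_\pm=0$. Also $\mu_{u_0}$ does not charge the segment, because the flux of $\nabla u_0$ through the ellipse with parameter $\xi$ is $2\pi ab$, which tends to $0$ with $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: plane}]
After a rigid motion, Proposition~\ref{prop: plane} applies to every $u\in\mathcal A(2)$, so $4\kappa_2\geq2\pi$. Letting $R\to\infty$ in \eqref{eq: example} gives $4\kappa_2\leq\mu_{u_0}(\R^2)=2\pi$.
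\end{proof}

\begin{remark}
The Euler--Lagrange equation of $F$ is Abreu's equation for scalar-flat toric K\"ahler metrics \cite{Abr}. We found $u_0$ through Joyce's construction in the form given by Donaldson \cite{Don}, which produces planar solutions from pairs of axially symmetric harmonic functions on $\R^3$. The relevant pair consists of the real and imaginary parts of Appell's potential of a point source placed at an imaginary position.
\end{remark}

\section{Existence of long cells}\label{sec: long}

To identify a blow-up limit from its measure we use the following theorem of Caffarelli and Li.

\begin{theorem}[{\cite[Corollary 1.3]{CL}}]\label{thm: CL}
Let $\psi$ be a convex function on $\R^d$ which solves $\det D^2\psi=1$, in the Alexandrov sense, outside a ball. Then there are a positive definite matrix $A$, an affine function $f$, and a number $b$, which is zero if $d\geq3$, such that as $|y|\to\infty$,
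\[
\psi(y)=\tfrac12Ay\cdot y+f(y)+b\log(Ay\cdot y)+o(1).
\]
\end{theorem}

Throughout this section we fix $t>1$ and $\kappa>\kappa_dt^d$. We write $x=(\bar x,x_d)$ with $\bar x\in\R^{d-1}$, and set
\[
v(x):=x_d^2+x_d^4|\bar x|^2.
\]
The image of $\nabla v$ is a very thin horn around the last coordinate axis. Points sampled from this horn are nearly collinear, so their cells should be nearly parallel slabs. We first insert $v$ into an almost minimizer.

\begin{lemma}\label{lem: horn}
There are $u\in\mathcal A(t)$ with $F(u)<\kappa$, a bounded open set $\Omega$ containing $[-\frac t2e_1,\frac t2e_1]$, and $a,r_0>0$ with the following properties. On $\Omega$ we have $u=a(1+v)$ and $|x_d||\bar x|\leq1/4$. Almost everywhere outside $\Omega$ we have $|\nabla u|\geq r_0$. All minimum points of $u$ lie in $\{x_d=0\}$.
\end{lemma}

\begin{proof}
Take $u_1\in\mathcal A(t)$ with $F(u_1)<\kappa$. After a rigid motion and the subtraction of an affine function, $u_1\geq0$ and $u_1=0$ on $[-\frac t2e_1,\frac t2e_1]$. The compact convex set $\{u_1=0\}$ is null because $F(u_1)<\infty$, so we may assume that it lies in $\{x_d=0\}$. Let $K_a:=\{u_1<a\}$. For small $a$ we have $|x_d||\bar x|\leq1/4$ and $v\leq1/2$ on $K_{2a}$. The upper left block of $D^2v$ is $2x_d^4I$, with Schur complement $2-20x_d^2|\bar x|^2$. Thus $v$ is convex on $K_{2a}$, and $\log\det D^2v$ is integrable there. Define
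\[
u:=\max\{u_1,a(1+v)\}\ \text{ on }K_{2a},\qquad u:=u_1\ \text{ elsewhere},
\]
and $\Omega:=\{u>u_1\}$. Then $K_a\subset\Omega\subset K_{3a/2}$, so $u$ is convex and belongs to $\mathcal A(t)$. Its minimum value is $a$, attained only where $v=0$. Almost everywhere outside $\Omega$ we have $|\nabla u|=|\nabla u_1|\geq u_1(x)/|x|$, which is bounded below outside $K_a$.

It remains to check that $F(u)<\kappa$ for small $a$. We have
\[
F(u)-F(u_1)=\int_\Omega(\log\det D^2u_1-\log\det D^2v)\,dx+d\,|\Omega|\log(1/a),
\]
and the integral tends to $0$ with $a$. Let $Z:=\frac12K_{2a}$. If $x\in Z$ then $x\pm\frac t4e_1\in K_{2a}$, so every subgradient of $u_1$ at $x$ has first coordinate at most $8a/t$ in absolute value. Hence $\int_Z\det D^2u_1\leq|\partial u_1(Z)|\leq Ca$, with $C$ independent of $a$. By Jensen's inequality,
\[
|Z|\log(1/a)\leq|Z|\log(C/|Z|)-\int_Z\log\det D^2u_1\,dx\longrightarrow0.
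\]
Since $|\Omega|\leq2^d|Z|$, the proof is complete.
\end{proof}

Fix such a function $u$ and let $\rho$ be the density of $\nu_u$. In the rest of this section constants may depend on $u$. Given a constant $C_1$ and numbers $\eps_N\to0$, we call a finite set $\mathcal Y\subset B_N$ \emph{$N$-good} if:
\begin{enumerate}
\item[(a)] $\#\mathcal Y\leq2N|B_N|$, and $N^{-1}\sum_{y\in\mathcal Y}\delta_y$ is within $\eps_N$ of $\nu_u$ in a fixed metric for the vague topology;
\item[(b)] $|\bar y|\leq C_1y_d^4$ for all $y\in\mathcal Y\cap B_{r_0}$;
\item[(c)] there is $y^0\in\mathcal Y$ with $|y^0|\leq N^{-3/4}$ such that $|y_d-y_d^0|\geq N^{-4/3}$ for all other $y\in\mathcal Y\cap B_{r_0}$;
\item[(d)] whenever $N^{-2/3}\leq|b|\leq1/C_1$, at least $N|b|/C_1$ points of $\mathcal Y\cap B_{r_0}$ have last coordinate between $b/3$ and $2b/3$.
\end{enumerate}

\begin{lemma}\label{lem: cost}
For suitable $C_1$ and $\eps_N\to0$, a Poisson process on $B_N$ with intensity $N\,dy$ is $N$-good with probability at least $e^{-\kappa N}$, for all large $N$.
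\end{lemma}

\begin{proof}
Let $P$ be the law of this process, and $Q$ the law of the Poisson process on $B_N$ with intensity $N\rho\,dy$. We first show that $Q(\text{good})\to1$. Property (a) is the law of large numbers, if $\eps_N\to0$ slowly enough. The part of $\nu_u$ in $B_{r_0}$ comes from $\Omega$, where
\[
\nabla u=a\big(2x_d^4\bar x,\ 2x_d+4x_d^3|\bar x|^2\big),\qquad2a\leq\partial_d^2u\leq3a.
\]
This gives (b). Since $\Omega$ is a bounded neighborhood of $0$, it also shows that the last coordinates of the points in $B_{r_0}$ form a Poisson process on the line whose intensity lies between $N/C$ and $CN$ near $0$. The expected number of points in $B_{N^{-3/4}}$ is therefore at least $N^{1/4}/C$. The expected number of pairs in $B_{r_0}$ whose last coordinates lie in $[-2N^{-3/4},2N^{-3/4}]$ and differ by less than $N^{-4/3}$ is at most $CN^{-1/12}$. This gives (c). Property (d) follows from the Chernoff bound applied to $O(\log N)$ intervals of geometrically increasing length, each containing at least $N^{1/3}/C$ points on average.

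By \eqref{eq: F=H}, the relative entropy of $Q$ with respect to $P$ is $N\int_{B_N}h(\rho)\leq NF(u)$. The entropy inequality gives
\[
Q(\text{good})\log\frac1{P(\text{good})}\leq NF(u)+\log2,
\]
and $F(u)<\kappa$.
\end{proof}

\begin{lemma}\label{lem: long}
Fix $K\geq1$, and let $\ell=\ell_L$ be such that the number $N$ in \eqref{eq: rescaled} satisfies $N\to\infty$ and $N=L^{o(1)}$. The following holds for all large $L$. If $\vec\omega$ is $K\ell$-regular at $z$ and the atoms of $\nu_{z,\ell}$ in $B_N$ form an $N$-good set, then the cell of the point corresponding to $y^0$ has diameter at least $\ell$.
\end{lemma}

\begin{proof}
Suppose this fails along a sequence. Apply Corollary~\ref{cor: blowup} with $y_0=\ell y^0$ and any $x_0$ in its cell, and call the limit $\hat u$. By (a), $\nu_{\hat u}=\nu_u$. So the Legendre transforms $\hat u^*$ and $u^*$ have the same Monge--Amp\`ere measure $\rho\,dy$, and both are $|y|^2/2+o(|y|^2)$ at infinity. By Theorem~\ref{thm: CL} there is an affine $f$ such that the oscillation of $\hat u^*-u^*-f$ on $\partial B_R$ tends to $0$ as $R\to\infty$. By the comparison principle so does its oscillation on $B_R$, and hence $\hat u^*-u^*$ is affine. This means that $\hat u=u(\cdot+x^*)+\text{const}$ for some $x^*$. Since $\hat u$ is minimal at $0$, we have $x^*_d=0$.

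From now on we translate the cells by $-x_0$ and rescale them by $1/\ell$. They have measure $1/N$, and by Corollary~\ref{cor: blowup}\,(ii) the cells of all points of $\mathcal Y\cap B_{r_0}$ lie in a fixed ball. Since $N=L^{o(1)}$, we have $\tau\leq N^{-2}$ for large $L$. If $x,x'$ lie in the cells of $y,y'\in\mathcal Y\cap B_{r_0}$ and $y'_d>y_d$, then \eqref{eq: monotone} gives
\begin{equation}\label{eq: order}
x'_d\geq x_d-C\left(\frac{|\bar y'-\bar y|}{y'_d-y_d}+N^{-2}\right).
\end{equation}

Let $Z$ be the cell of $y^0$, and let $m$ be the average of the largest and smallest values of $x_d$ on $Z$. Limit points of $Z$ minimize $\hat u$, so $m\to0$. We claim that for large $L$ the two points
\[
x^\pm:=\pm\tfrac t2e_1-x^*+me_d
\]
lie in no cell other than $Z$. Suppose instead that, along a subsequence, one of them lies in the cell of $y\neq y^0$. As $u$ is differentiable at $\pm\frac t2e_1$ with gradient $0$, Corollary~\ref{cor: blowup}\,(ii) shows that $y\to0$. We treat the case $b:=y_d>y^0_d$, the other being symmetric.

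If $|b|\leq N^{-2/3}$, then (b), (c) and \eqref{eq: order} show that $x_d\leq m+CN^{-4/3}$ on $Z$. By the choice of $m$, the set $Z$ then lies in a slab of width $CN^{-4/3}$. This is impossible, since $Z$ lies in a fixed ball and $|Z|=1/N$.

Otherwise $b>N^{-2/3}$. Consider the points $y'\in\mathcal Y\cap B_{r_0}$ with $b/3\leq y'_d\leq2b/3$. Applying (b) and \eqref{eq: order} to the pair $y^0,y'$ and to the pair $y',y$, we see that the cell of each such point lies in $\{|x_d-m|\leq Cb^3\}$. By (d) these cells have total measure at least $b/C_1$. Hence $b\leq Cb^3$, which contradicts $b\to0$.

Thus $x^\pm\in Z$, and the corresponding points of the sphere are at distance $(t+o(1))\ell>\ell$. This is the desired contradiction.
\end{proof}

\section{Application to random samples}\label{sec: random}

We now take $\omega_l=X_l$ i.i.d.\ with law $\sigma$, and fix a measurable choice of the charts $\Psi_z$. Recall the dual formula for the entropy: there are $f_1,f_2,\ldots\in C_c(\R^d)$ such that for every Radon measure $\nu$,
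\begin{equation}\label{eq: dual}
H(\nu)=\sup_j\Lambda_j(\nu),\qquad\Lambda_j(\nu):=\int f_j\,d\nu-\int(e^{f_j}-1)\,dy.
\end{equation}
For small $\ell$, conditioning on $X_1$ gives
\[
\E\exp\left(N\int f_j\,d\nu_{X_1,\ell}\right)=e^{f_j(0)}\left(1+\frac NL\int(e^{f_j}-1)\,dy\right)^{L-1}.
\]
By Markov's inequality there is thus a constant $C_j$ such that, for all $\kappa$,
\begin{equation}\label{eq: markov}
\P\big(\Lambda_j(\nu_{X_1,\ell})>\kappa\big)\leq C_je^{-\kappa N}.
\end{equation}

\begin{lemma}\label{lem: regular}
Let $z$ be a fixed point of $\S^d$, or let $z=X_1$. The probability that the sample is not $s$-regular at $z$ is at most $Ce^{-Ls^d/C}$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
We may assume $Ls^d$ is large. If $z=X_1$ we condition on it; this one point then has a negligible effect on the counts below. For each $j\geq0$ there is a family of at most $C2^{Cj}$ balls, depending only on $z$ and $s$, with the following property. Each ball $B$ in the definition of regularity with radius in $[2^js,2^{j+1}s]$ lies between two members of the family whose measures differ by at most $2^{-j}\sigma(B)/10$. By the Chernoff bound, the number of points in a given member has relative error more than $2^{-j/2}/10$ with probability at most $2\exp(-2^{j(d-1)}Ls^d/C)$. Summing over the members and over $j$ proves the lemma, since $d\geq2$.
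\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
We know from \eqref{eq: example} that $\kappa_d<\infty$. Lemma~\ref{lem: regular} and Proposition~\ref{prop: quadratic} give the rough bound
\begin{equation}\label{eq: rough}
\P(\diam D_1\geq r)\leq Ce^{-Lr^d/C}\qquad\text{for small }r.
\end{equation}
For (i) we take $\ell=r$, so that $N=Lr^d/|\S^d|$.

We start with the lower bound. Let $\kappa>\kappa_d$, choose $t>1$ with $\kappa_dt^d<\kappa$, and define good sets as in Section~\ref{sec: long}. Choose points $z_1,\ldots,z_M$, with $LN^{-d-1}/C\le M\le L$, such that the caps $\Psi_{z_i}(B_{N\ell})$ are disjoint. Let $E_i$ be the event that the atoms of $\nu_{z_i,\ell}$ in $B_N$ form an $N$-good set. Each cap has measure $p=N|B_N|/L$. On configurations of $j$ points, the law of the sample in a cap has density
\[
\frac{L!}{(L-j)!\,L^j}(1-p)^{L-j}e^{Lp}
\]
with respect to the Poisson process of intensity $L\sigma$. This tends to $1$ uniformly for $j\leq2Lp=L^{o(1)}$, so $\P(E_i)\geq e^{-\kappa N}/2$ by Lemma~\ref{lem: cost}. By Lemma~\ref{lem: regular} we can fix $K$ so large that $K\ell$-regularity at $z_i$ fails with probability at most $e^{-\kappa N}/4$. Different indices $i$ give different cells in Lemma~\ref{lem: long}, hence
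\[
L\,\P(\diam D_1\geq\ell)=\E\,\#\{l\mid\diam D_l\geq\ell\}\geq Me^{-\kappa N}/4.
\]
This proves the lower bound in (i). Comparing it with \eqref{eq: rough} shows that $\kappa_d>0$.

For the upper bound let $\kappa<\kappa_d$, and fix $K$ so large that $K\ell$-regularity at $X_1$ fails with probability at most $Ce^{-\kappa_dN}$. We claim that there is $m$ such that, for $L\geq m$, any configuration which is $K\ell$-regular at $\omega_1$ and has $\diam D_1\geq\ell$ satisfies $\max_{j\leq m}\Lambda_j(\nu_{\omega_1,\ell})>\kappa$. If not, apply Corollary~\ref{cor: blowup} to a sequence of counterexamples with $m\to\infty$, taking $y_0=\omega_1$ and for $x_0$ one of two points realizing the diameter of $D_1$. The limit $u\geq0$ vanishes at $0$ and at a point of norm at least $1$, hence on a unit segment. On the other hand $H(\nu_u)\leq\kappa<\kappa_d$ by \eqref{eq: dual}, contradicting Proposition~\ref{prop: localization}. The claim and \eqref{eq: markov} give $\P(\diam D_1\geq\ell)=O(e^{-\kappa N})$, which completes (i).

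For (ii), fix $a>0$ and choose $\ell$ so that $N=a\log L$. If $a>1/\kappa_d$, then (i) and a union bound show that $\max_l\diam D_l<\ell$ with probability tending to $1$. If $a<1/\kappa_d$, choose $\kappa\in(\kappa_d,1/a)$ and define the events $E_i$ as above. For a Poisson process of intensity $L\sigma$ they are independent, so all of them fail with probability at most
\[
\exp(-Me^{-\kappa N})=\exp\big(-L^{1-a\kappa+o(1)}\big).
\]
Conditioning the process to have exactly $L$ points increases this by a factor at most $C\sqrt L$. By Lemma~\ref{lem: regular}, for large $K$ the sample is $K\ell$-regular at every $z_i$ with probability tending to $1$. Lemma~\ref{lem: long} then gives $\max_l\diam D_l\geq\ell$. This proves convergence in probability. Finally, by \eqref{eq: rough} there is for each $q$ a constant $C_q$ such that the random variable in (ii) exceeds $C_q$ with probability at most $L^{-q}$ for large $L$. As it is bounded by $\pi L^{1/d}$, it converges in $L^q(\P)$.
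\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: shape}]
Here $N=(\log L)/(2\pi)$. We apply Lemma~\ref{lem: regular} and \eqref{eq: markov} with a union bound over $l$, together with Theorems~\ref{thm: main} and~\ref{thm: plane}. They provide $K$ and a sequence $m_L\to\infty$ such that the following holds with probability tending to $1$: the sample is $K\ell$-regular at every $X_l$, and
\[
\max_{l}\max_{j\leq m_L}\Lambda_j(\nu_{X_l,\ell})\leq2\pi+\frac1{m_L},\qquad\left|\ell^{-1}\max_l\diam D_l-2\right|\leq\frac1{m_L}.
\]
It suffices to show that any sequence of such configurations, with $L\to\infty$, has a subsequence along which the stated convergence holds.

Apply Corollary~\ref{cor: blowup} with $y_0=z$ and with $x_0$ one of the two chosen points of its cell. We may assume that the rotations in the statement converge, and we note that $H$ is rotation invariant. In the rotated coordinates, and after a translation in $x$, the limit $u\geq0$ vanishes on $[-e_1,e_1]$ and satisfies $H(\nu_u)\leq2\pi$. By Propositions~\ref{prop: localization} and~\ref{prop: plane}, $u-u_0$ is affine. Both $u$ and $u_0$ attain their minimum value $0$ at the origin, where $u_0$ is differentiable, so $u=u_0$. Hence $\nu_{z,\ell}\to\nu_{u_0}=\rho_0\,dy$, as required.
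\end{proof}

\end{document}
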